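# Long Steps in a Viscosity Method for Common Solutions of Equilibrium Problems, Fixed-Point Problems, and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Peng, Wu, and Yao in a Hilbert space. It treats finitely many monotone equilibrium problems, countably many nonexpansive mappings, and a variational inequality. We assume that a common solution exists and that the operator of the variational inequality is $\eta$-inverse strongly monotone. We determine the exact range of the two step sizes for which the scheme converges strongly on all such problems. This range passes the classical bound $2\eta$: the second step may be as long as $(1+\sqrt2)\eta$. For $N$ projection steps per iteration we give an explicit sufficient condition. When the steps do not depend on the iteration, the condition is also necessary if $N\le3$ or if at most one step exceeds $2\eta$, and the largest possible $k$th step is $(1+\sqrt k)\eta$.

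## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$ define an equilibrium problem [1, 2] and a variational inequality, with solution sets

$$
\begin{aligned}
\mathrm{EP}(F)&=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\\
\mathrm{VI}(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.
\end{aligned}
$$

Given bifunctions $F_1,\dots,F_m$ and nonexpansive mappings $S_1,S_2,\dots$ of $C$ into itself, we look for a point of

$$
\Omega=\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\cap\mathrm{VI}(C,A)\cap\bigcap_{k=1}^m\mathrm{EP}(F_k).\tag{1.1}
$$

Viscosity methods select a particular point of $\Omega$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$. Let $B$ be a bounded linear operator that is strongly positive, meaning that $\langle Bx,x\rangle\ge\tilde\gamma\|x\|^2$ for some $\tilde\gamma>0$, and let $0<\gamma<\tilde\gamma/\alpha$. The selected point is the solution of

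$$
q\in\Omega,\qquad\langle\gamma f(q)-Bq,z-q\rangle\le0\quad\forall z\in\Omega.\tag{1.2}
$$

For a single nonexpansive mapping $S$, Marino and Xu [3] solved (1.2) by the iteration

$$
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n.
$$

S. Takahashi and W. Takahashi [4] combined viscosity approximation with the resolvent $T_\beta^F$ of a bifunction. Qin et al. [5] incorporated a variational inequality through two consecutive projection steps. Peng, Wu, and Yao [6] joined these ingredients in the scheme

$$
\begin{gathered}
u_n=T_{\beta_n}^{F_m}\cdots T_{\beta_n}^{F_1}x_n,\qquad y_n=P_C(I-s_nA)u_n,\\
x_{n+1}=\alpha_n\gamma f(W_nP_Cx_n)+(I-\alpha_nB)W_nP_C(I-r_nA)y_n,
\end{gathered}\tag{1.3}
$$

where $W_n$ is the $W$-mapping of $S_1,\dots,S_n$. (We write $W_nP_Cx_n$ for their $W_nx_n$, since $x_n$ may leave $C$.) They took $A$ to be $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, that is,

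$$
\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2.
$$

Their Theorem 3.1 asserts that $x_n\to q$ for suitable parameter sequences of bounded variation with

$$
0\le s_n,r_n\le2\eta,\qquad\eta=(v-u\mu^2)/\mu^2.\tag{1.4}
$$

When $\eta>0$, such a mapping is strongly monotone, so $\mathrm{VI}(C,A)$ is a single point; see Saeidi [7]. It belongs to the wider class of *$\eta$-inverse strongly monotone* mappings, defined by

$$
\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2\quad\forall x,y\in C.\tag{1.5}
$$

In this class solutions need not be unique. The closest recent result for it is due to Sulaver [8, Theorem 4.3 and Corollary 4.5], who treats one equilibrium problem, two projection steps for possibly different operators, and $W$-mappings with arbitrary weights in $(0,1)$. No bounded variation is required there, but each step still lies in its classical interval $(0,2\eta)$.

Two ways past $2\eta$ are known in related settings. A step below $4\eta$ is possible if the result is averaged with the previous point [9, 10], which changes the scheme. If $A$ is the gradient of a convex function, long steps can be offset by short ones, as shown by Grimmer [11], by Altschuler and Parrilo [12], and, with constraints, by Bok and Altschuler [13]. We borrow this idea of compensation. Their proofs use function values, which are not available under (1.5).

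Motivated by these works, we determine which step sizes make (1.3) converge for all problems satisfying (1.5) and the standing assumptions of Theorem 3.1. The answer is

$$
\mathcal R=\{(s,r):0\le s\le2\eta,\ r\ge0,\ (s-\eta)^2+(r-\eta)^2\le2\eta^2\}\setminus\{0,2\eta\}^2.\tag{1.6}
$$

The pairs $(s_n,r_n)$ may vary freely in any compact subset of $\mathcal R$, and every constant nonnegative pair outside $\mathcal R$ fails on some problem (Corollary 3.3). We deduce this from results for any number of projection steps. The main tool is a residual that cannot increase under a projection step of size at most $2\eta$ and that controls the loss caused by a longer step. To our knowledge, this residual and the resulting ranges are new.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. The normal cone at $x\in C$ is $N_C(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in C\}$, and the metric projection satisfies $z-P_Cz\in N_C(P_Cz)$. For $x,y\in H$ and $\lambda\in[0,1]$,

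$$
\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}
$$

$$
\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.2}
$$

We use four classical facts; see [14].

- *Demiclosedness.* If $S:C\to C$ is nonexpansive, $z_n\rightharpoonup z$, and $z_n-Sz_n\to0$, then $Sz=z$.
- *Minty's lemma.* If $A$ is monotone and continuous, a point $z\in C$ lies in $\mathrm{VI}(C,A)$ exactly when $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.
- *Opial's lemma.* Let $Z\ne\emptyset$. If $\|z_n-z\|$ converges for each $z\in Z$ and all weak cluster points of $\{z_n\}$ lie in $Z$, then $\{z_n\}$ converges weakly to a point of $Z$.
- *Kirszbraun's theorem.* A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

The bifunctions are subject to the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

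(A4) $F(x,\cdot)$ is convex;

(A5) $F(x,\cdot)$ is lower semicontinuous.

**Lemma 2.1** (see [1, 2, 4]). *Assume (A1)–(A5). For $\beta>0$ and $x\in H$, exactly one point $z=T_\beta^Fx\in C$ satisfies*

$$
F(z,y)+\beta^{-1}\langle y-z,z-x\rangle\ge0\quad\forall y\in C.
$$

*The set $\mathrm{EP}(F)$ is closed and convex, and*

$$
\|T_\beta^Fx-p\|^2\le\|x-p\|^2-\|x-T_\beta^Fx\|^2\quad\forall p\in\mathrm{EP}(F).\tag{2.3}
$$

*If $\liminf\beta_n>0$, $z_n\rightharpoonup z$, and $z_n-T_{\beta_n}^Fz_n\to0$, then $z\in\mathrm{EP}(F)$.*

*Proof.* All but the last assertion are in [2]. Put $z_n'=T_{\beta_n}^Fz_n$, so that $z_n'\rightharpoonup z\in C$. By (A2),

$$
F(y,z_n')\le\beta_n^{-1}\langle y-z_n',z_n'-z_n\rangle\to0.
$$

Hence $F(y,z)\le0$ for all $y\in C$, by (A4) and (A5). For $y_t=ty+(1-t)z$ with $0<t\le1$, we get $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) gives $F(z,y)\ge0$. □

For weights $\xi_i\in(0,1)$, the $W$-mapping [15] is $W_n=U_{n,1}$, where

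$$
U_{n,n+1}=I,\qquad U_{n,j}=\xi_jS_jU_{n,j+1}+(1-\xi_j)I\quad(j=n,\dots,1).
$$

Each $U_{n,j}$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point of the $S_i$.

**Lemma 2.2** (see [8, Theorem 3.1 and Corollary 3.2]). *Let $p\in\bigcap_i\mathrm{Fix}(S_i)$, $z_k\in C$, and $n_k\to\infty$. If $\|z_k-p\|^2-\|W_{n_k}z_k-p\|^2\to0$, then $z_k-W_{n_k}z_k\to0$ and $z_k-S_iz_k\to0$ for each $i$.*

*Proof.* For $z\in C$ put $D_j=\|z-p\|^2-\|U_{n,j}z-p\|^2\ge0$ and $\omega_j=S_jU_{n,j+1}z-z$. By (2.2), $D_j\ge\xi_jD_{j+1}+\xi_j(1-\xi_j)\|\omega_j\|^2$. Thus

$$
D_1\ge\xi_1\cdots\xi_j(1-\xi_j)\|\omega_j\|^2\quad(j\le n).
$$

It remains to note that $W_nz-z=\xi_1\omega_1$ and that $\|S_iz-z\|\le\|\omega_i\|+\xi_{i+1}\|\omega_{i+1}\|$ for $i<n$. □

For the rest of this section, $A$ satisfies (1.5) with $\eta=1$, and $q\in\mathrm{VI}(C,A)$ is fixed. For $x\in C$ define

$$
g(x)=Ax-Aq,\qquad h(x)=\langle Aq,x-q\rangle,\qquad e(x)=\langle g(x),x-q\rangle-\|g(x)\|^2.
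$$

Both $h$ and $e$ are nonnegative. Set

$$
E(x)=\|g(x)\|^2+h(x),\qquad R(x)=\operatorname{dist}(0,Ax+N_C(x)),\qquad M(x)=\min\{E(x),R(x)^2\}.
$$

The function $R$ is the tangent residual, which Cai et al. [16] used as a monotone quantity for the extragradient method. We need the minimum $M$, because a short step gains a multiple of $E$, while it is $R$ that is easily seen to decrease.

**Lemma 2.3.** *If $z_n\in C$, $z_n\rightharpoonup z$, and $M(z_n)\to0$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* For $x,y\in C$ we have $\langle Ax,y-x\rangle\ge-R(x)\|y-x\|$, and also

$$
\langle Ax,y-x\rangle=\langle g(x),y-x\rangle+h(y)-h(x)\ge-\sqrt{E(x)}\,\|y-x\|-E(x).
$$

By monotonicity, $\langle Ay,y-z_n\rangle\ge-\sqrt{M(z_n)}\,\|y-z_n\|-M(z_n)$. Pass to the limit and apply Minty's lemma. □

**Lemma 2.4.** *For $x\in C$ and $t\ge0$, put $x^+=P_C(x-tAx)$ and $D=\|x-q\|^2-\|x^+-q\|^2$.*

(1) *$M(x^+)\le\max\{1,t-1\}^2M(x)$.*

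(2) *If $t\le2$, then $D\ge t(2-t)M(x^+)$. If $t>2$, then $D\ge t(2-t)M(x)$.*

(3) *Let $\varepsilon>0$. Let $x$ run through a bounded sequence in $C$ and $t$ through a sequence in $[\varepsilon,2-\varepsilon]$. If $D-t(2-t)M(x^+)\to0$, then $M(x^+)\to0$.*

*Proof.* We may assume $t>0$. Write $g,h,e,E,R,M$ for the values at $x$, and add a superscript $+$ for the values at $x^+$. Put

$$
\lambda=t/2,\qquad d=(x-x^+)/t,\qquad\delta=Ax^+-Ax,\qquad w=g-\lambda d.
$$

Then $d-Ax\in N_C(x^+)$. Testing this inclusion at $x$ gives $\|d\|^2\le\langle Ax,d\rangle$. Moreover, $\langle\nu,d\rangle\ge0$ for $\nu\in N_C(x)$. Hence

$$
\|d\|^2\le\langle Ax,d\rangle\le R\|d\|,\qquad\text{and so}\quad\|d\|\le R.\tag{2.4}
$$

By (1.5), $\|\delta\|^2\le-t\langle\delta,d\rangle$, or equivalently $\|\delta+\lambda d\|\le\lambda\|d\|$. Since $g^+=w+(\delta+\lambda d)$,

$$
E^+\le(\|w\|+\lambda\|d\|)^2+h^+.\tag{2.5}
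$$

The vector $d+\delta=(1-\lambda)d+(\delta+\lambda d)$ lies in $Ax^++N_C(x^+)$. Therefore

$$
R^+\le\max\{1,t-1\}\|d\|,\qquad(R^+)^2\le\|d\|^2-(2/t-1)\|\delta\|^2.\tag{2.6}
$$

The definition of $h$ gives

$$
t\langle Ax,d\rangle=t\langle g,d\rangle+h-h^+.\tag{2.7}
$$

Combined with (2.4), this yields $h\ge h^++t\|d\|^2-t\langle g,d\rangle$, that is,

$$
E\ge h^++\|w\|^2+(2\lambda-\lambda^2)\|d\|^2.\tag{2.8}
$$

We first prove (1). If $\|d\|^2\le E$, then $\|d\|^2\le M$ by (2.4), and (2.6) gives the claim.

Suppose instead that $E<\|d\|^2$. Then $M=E$ by (2.4), and $\|w\|<|1-\lambda|\,\|d\|$ by (2.8). If $\lambda\ge1$, we would have $\|g\|\ge\lambda\|d\|-\|w\|>\|d\|$, contradicting $\|g\|^2\le E$. Thus $\lambda<1$, and (2.5) and (2.8) give

$$
M^+\le E^+\le h^++\|w\|^2+\big(2\lambda(1-\lambda)+\lambda^2\big)\|d\|^2\le E=M.
$$

Next we prove (2). Testing $d-Ax\in N_C(x^+)$ at $q$, and using $\langle Ax,x-q\rangle=E+e$, we obtain

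$$
\begin{aligned}
D&=2t\langle d,x^+-q\rangle+t^2\|d\|^2\ge2t\langle Ax,x^+-q\rangle+t^2\|d\|^2\\
&=2t(E+e)-2t^2\langle Ax,d\rangle+t^2\|d\|^2.
\end{aligned}
$$

Inserting (2.4) and (2.7), respectively, gives

$$
D\ge2tE-t^2R^2,\tag{2.9}
$$

$$
D\ge t(2-t)\|g\|^2+t^2\|d-g\|^2+2th^++2te.\tag{2.10}
$$

Let $t>2$. If $M=R^2$, the claim follows from (2.9). If $M=E$, it follows from (2.10), since $\|g\|^2\le E$.

Let $t\le2$. Expanding the squares shows that

$$
\begin{aligned}
t(2-t)\|g\|^2+t^2\|d-g\|^2&=2t\big(\|w\|^2+\lambda(1-\lambda)\|d\|^2\big)\\
&=t(2-t)(\|w\|+\lambda\|d\|)^2+t^2\big(\|w\|-(1-\lambda)\|d\|\big)^2.
\end{aligned}
$$

Hence (2.10) becomes

$$
\begin{aligned}
D-t(2-t)M^+\ge{}&t(2-t)\big[(\|w\|+\lambda\|d\|)^2+h^+-M^+\big]\\
&+t^2\big(\|w\|-(1-\lambda)\|d\|\big)^2+t^2h^++2te.
\end{aligned}\tag{2.11}
$$

By (2.5), the bracket is at least $E^+-M^+\ge0$. So all four terms on the right are nonnegative, which proves (2).

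Finally we prove (3). All the vectors involved are bounded, and each of the four terms in (2.11) tends to zero. Therefore

$$
\begin{gathered}
e\to0,\qquad h^+\to0,\qquad\|w\|=(1-\lambda)\|d\|+o(1),\\
M^+=\|d\|^2+o(1),\qquad\|g^+\|^2=\|d\|^2+o(1).
\end{gathered}
$$

Since $M^+\le(R^+)^2$, the second inequality in (2.6) forces $\delta\to0$. Thus $\|g\|^2=\|d\|^2+o(1)$. Substituting into $\|w\|^2=\|g\|^2-t\langle g,d\rangle+\lambda^2\|d\|^2$ gives $\langle g,d\rangle=\|d\|^2+o(1)$. Consequently,

$$
0\le e^+=\langle g+\delta,x-q-td\rangle-\|g+\delta\|^2=e-t\langle g,d\rangle+o(1)=-t\|d\|^2+o(1).
$$

It follows that $d\to0$, and so $M^+\to0$. □

A *string* is a finite sequence $\tau=(t_1,\dots,t_N)$ of nonnegative numbers. An entry is *long* if it exceeds $2$. Define

$$
K_0=0,\qquad K_j=\frac{K_{j-1}+t_j(2-t_j)}{\max\{1,t_j-1\}^2},\qquad K(\tau)=K_N.\tag{2.12}
$$

We call $\tau$ *admissible* if $K_j\ge0$ for all $j$.

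**Lemma 2.5.** *Let $\tau$ be admissible, $z_0\in C$, and $z_j=P_C(I-t_jA)z_{j-1}$.*

(1) *$\|z_j-q\|^2+K_jM(z_j)\le\|z_0-q\|^2$ for every $j$.*

(2) *Let $\varepsilon>0$. Let $z_0$ run through a bounded sequence, and let $\tau$ run through admissible strings of bounded length, each having an entry in $[\varepsilon,2-\varepsilon]$. If $\|z_0-q\|^2-\|z_N-q\|^2\to0$, then $M(z_N)\to0$.*

*Proof.* Put $L_j=\|z_j-q\|^2+K_jM(z_j)$ and $D_j=\|z_{j-1}-q\|^2-\|z_j-q\|^2$. If $t_j\le2$, then Lemma 2.4 and $K_{j-1}\ge0$ give

$$
L_{j-1}-L_j\ge D_j-t_j(2-t_j)M(z_j)\ge0.\tag{2.13}
$$

If $t_j>2$, then Lemma 2.4 and $K_j\ge0$ give

$$
L_{j-1}-L_j\ge K_j\big[(t_j-1)^2M(z_{j-1})-M(z_j)\big]\ge0.
$$

This proves (1).

For (2), choose in each string an index $i$ with $t_i\in[\varepsilon,2-\varepsilon]$. The points $z_{i-1}$ are bounded by (1), and

$$
L_{i-1}-L_i\le L_0-L_N\le\|z_0-q\|^2-\|z_N-q\|^2\to0.
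$$

By (2.13) and Lemma 2.4(3), $M(z_i)\to0$. Since $t(2-t)=1-(t-1)^2$, admissibility implies $K_j\le j$ and $(t_j-1)^2\le1+K_{j-1}\le j$. Lemma 2.4(1) now gives $M(z_N)\le N!\,M(z_i)\to0$. □

## 3. Strong Convergence Theorem

We first prove convergence for admissible strings. We then show to what extent admissibility is necessary, and specialize to (1.3).

**Theorem 3.1.** *Suppose that $F_1,\dots,F_m$ satisfy (A1)–(A5), that $A:C\to H$ is $\eta$-inverse strongly monotone with $\eta>0$, and that $S_1,S_2,\dots:C\to C$ are nonexpansive. Assume that the set $\Omega$ in (1.1) is nonempty. Let $W_n$ be the $W$-mappings with weights $\xi_i\in(0,1)$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$, let $B$ be a strongly positive bounded linear operator with coefficient $\tilde\gamma$, and let $0<\gamma<\tilde\gamma/\alpha$. Given $x_1\in H$ and strings $\tau_n=(t_{n,1},\dots,t_{n,N_n})$, define*

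$$
\begin{gathered}
y_{n,0}=u_n=T_{\beta_n}^{F_m}\cdots T_{\beta_n}^{F_1}x_n,\\
y_{n,j}=P_C(I-\eta t_{n,j}A)y_{n,j-1}\quad(j=1,\dots,N_n),\\
x_{n+1}=\alpha_n\gamma f(W_nP_Cx_n)+(I-\alpha_nB)W_ny_{n,N_n}.
\end{gathered}\tag{3.1}
$$

*Assume the following:*

(C1) *$\alpha_n\in[0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.*

(C2) *Every $\tau_n$ is admissible, and one of the following holds:*

- (a) *$K(\tau_n)>0$ for all $n$, and $\alpha_n/K(\tau_n)\to0$;*
- (b) *$\sup_nN_n<\infty$, and there is $\varepsilon>0$ such that every $\tau_n$ has an entry in $[\varepsilon,2-\varepsilon]$.*

(C3) *$\beta_n>0$ and $\liminf_n\beta_n>0$.*

*Then $\{x_n\}$ converges strongly to the unique solution $q$ of (1.2), and $\max_{0\le j\le N_n}\|y_{n,j}-q\|\to0$.*

*Proof.* Replacing $A$ by $\eta A$, we may take $\eta=1$. The set $\Omega$ is closed and convex, and $B-\gamma f$ is strongly monotone and Lipschitz on it. So $P_\Omega(I-t(B-\gamma f))$ is a contraction of $\Omega$ for small $t>0$. Its fixed point $q$ is the unique solution of (1.2). We use the residual $M$ associated with this $q$.

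Write $\rho_n=y_{n,N_n}$ and

$$
a_n=\|x_n-q\|^2,\qquad b_n=\langle\gamma f(q)-Bq,x_{n+1}-q\rangle,\qquad\Delta_n=a_n-\|W_n\rho_n-q\|^2.
$$

By (2.3) and Lemma 2.5(1),

$$
\|W_n\rho_n-q\|^2\le\|\rho_n-q\|^2\le\|u_n-q\|^2\le a_n.\tag{3.2}
$$

Each of the three gaps in (3.2) is at most $\Delta_n$.

We first derive a recursion for $a_n$. Fix $\gamma'\in(\gamma\alpha,\tilde\gamma)$ and put $c=\gamma'-\gamma\alpha$. Since $\|I-tB\|^2\le1-2t\tilde\gamma+t^2\|B\|^2$ for $t\ge0$, for all large $n$ we have $\|I-\alpha_nB\|\le1-\alpha_n\gamma'$ and $\alpha_n\gamma'\le1/2$. Write $x_{n+1}-q=p_n+\alpha_n(\gamma f(q)-Bq)$, where

$$
p_n=\alpha_n\gamma\big(f(W_nP_Cx_n)-f(q)\big)+(I-\alpha_nB)(W_n\rho_n-q).
$$

For large $n$,

$$
\|p_n\|\le\alpha_n\gamma\alpha\sqrt{a_n}+(1-\alpha_n\gamma')\sqrt{a_n-\Delta_n}.\tag{3.3}
$$

In particular, $\sqrt{a_{n+1}}\le(1-c\alpha_n)\sqrt{a_n}+\alpha_n\|\gamma f(q)-Bq\|$. Hence $\{x_n\}$ is bounded, and so are $\{u_n\}$, $\{\rho_n\}$, $\{b_n\}$, and $\{\Delta_n\}$. It follows from (3.1) that $x_{n+1}-W_n\rho_n\to0$.

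The two coefficients in (3.3) sum to $1-c\alpha_n\le1$. Convexity of the square and (2.1) therefore give, for large $n$,

$$
a_{n+1}\le(1-c\alpha_n)a_n-\tfrac12\Delta_n+2\alpha_nb_n.\tag{3.4}
$$

Put $\sigma_n=\min\{1,K(\tau_n)\}$ in case (a), and $\sigma_n=1$ in case (b). In both cases $\alpha_n/\sigma_n\to0$. Next we show that, along any subsequence,

$$
\Delta_n/\sigma_n+\Delta_{n+1}\to0\ \text{ and }\ x_{n+1}\rightharpoonup z\quad\Longrightarrow\quad z\in\Omega.\tag{3.5}
$$

Along such a subsequence $\Delta_n\to0$. By (3.2) and Lemma 2.2, $\rho_n-W_n\rho_n\to0$ and $\rho_n-S_i\rho_n\to0$ for each $i$. Hence $\rho_n\rightharpoonup z$, and demiclosedness gives $z\in\bigcap_i\mathrm{Fix}(S_i)$.

In case (a), Lemma 2.5(1) gives $M(\rho_n)\le\Delta_n/\sigma_n\to0$. In case (b), $M(\rho_n)\to0$ by Lemma 2.5(2). Thus $z\in\mathrm{VI}(C,A)$ by Lemma 2.3.

For the equilibrium problems we use iteration $n+1$. Put $v_n^0=x_{n+1}$ and $v_n^k=T_{\beta_{n+1}}^{F_k}v_n^{k-1}$. By (2.3) and (3.2),

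$$
\sum_{k=1}^m\|v_n^k-v_n^{k-1}\|^2\le\Delta_{n+1}\to0.
$$

So $v_n^k\rightharpoonup z$ for every $k$, and Lemma 2.1 gives $z\in\mathrm{EP}(F_k)$. This proves (3.5).

Now fix $\theta>0$. We claim that there is an integer $\Lambda\ge1$ such that

$$
b_n\le\theta+\Lambda(\Delta_n/\sigma_n+\Delta_{n+1})\quad\forall n\ge\Lambda.\tag{3.6}
$$

Otherwise there are $n_k\ge k$ with $b_{n_k}>\theta+k(\Delta_{n_k}/\sigma_{n_k}+\Delta_{n_k+1})$. The expression in parentheses tends to zero, because $\{b_n\}$ is bounded. Passing to a further subsequence, we have $x_{n_k+1}\rightharpoonup z$, and $z\in\Omega$ by (3.5). Then $\theta\le\langle\gamma f(q)-Bq,z-q\rangle\le0$, a contradiction.

Finally, set $\hat a_n=a_n-2\Lambda\alpha_{n-1}\Delta_n$. From (3.4) and (3.6), for large $n$,

$$
\hat a_{n+1}\le(1-c\alpha_n)\hat a_n+2\theta\alpha_n+\Big(2\Lambda\alpha_{n-1}+\frac{2\Lambda\alpha_n}{\sigma_n}-\frac12\Big)\Delta_n.
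$$

The last term is eventually nonpositive. From then on,

$$
\hat a_{n+1}-2\theta/c\le(1-c\alpha_n)(\hat a_n-2\theta/c).
$$

Since $\sum\alpha_n=\infty$, we get $\limsup\hat a_n\le2\theta/c$. As $a_n-\hat a_n\to0$ and $\theta$ is arbitrary, $x_n\to q$. The last assertion follows from $\|y_{n,j}-q\|\le\|u_n-q\|\le\|x_n-q\|$. □

Call a string $\tau$ *universal* if (3.1), with $\tau_n=\tau$ for all $n$, gives $x_n\to q$ for every choice of the remaining data allowed in Theorem 3.1. This includes the space, the weights $\xi_i$, and all sequences satisfying (C1) and (C3). By rescaling $A$, the notion does not depend on $\eta$.

**Theorem 3.2.** *Let $\tau=(t_1,\dots,t_N)$ be a string.*

(1) *If $\tau$ is universal, then it has an entry in $(0,2)$, and*

$$
\sum_{j=1}^kt_j(2-t_j)\ge0\quad(k=1,\dots,N).\tag{3.7}
$$

(2) *The largest $k$th entry of a universal string is $1+\sqrt k$.*

(3) *Suppose that $N\le3$, or that $\tau$ has at most one long entry, or that its long entries are exactly the last two. Then $\tau$ is universal if and only if it is admissible and has an entry in $(0,2)$.*

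*Proof.* In all the examples below, $C=H$, $\eta=1$, $m=1$, $F_1=0$, $B=I$, $\gamma=1$, and $f$ is constant. In particular, $u_n=x_n$.

We first establish a general obstruction. Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, let $\zeta_0\in\mathbb R$, and put $\zeta_j=\zeta_{j-1}-t_j\varphi(\zeta_{j-1})$. We claim that $\tau$ is not universal if

$$
\Sigma:=\sum_{j=1}^Nt_j(2-t_j)\varphi(\zeta_{j-1})^2<0.\tag{3.8}
$$

We prescribe $A$ at finitely many points of the plane and then extend it, a device familiar from performance estimation [17].

Replace $\varphi(\zeta)$ by $(1-2\varepsilon)\varphi(\zeta)+\varepsilon\zeta$ with $\varepsilon>0$ small, and recompute the $\zeta_j$. By continuity (3.8) persists, and all difference quotients of $\varphi$ now lie in $(0,1)$. Write $\varphi_j=\varphi(\zeta_j)$, and choose $\theta>0$ with $\Sigma+2\theta\sum_jt_j<0$. For $L>0$ define vectors in $\mathbb R^2$ by

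$$
g_j=\Big(\frac{\varphi_j^2-\zeta_j\varphi_j+\theta}{L},\ \varphi_j\Big),\qquad z_0=(L,\zeta_0),\qquad z_j=z_{j-1}-t_jg_{j-1}.
$$

As $L\to\infty$, we have $z_j=(L+O(1/L),\zeta_j)$. Hence $\|g_j\|^2\to\varphi_j^2$ and

$$
\begin{gathered}
\langle g_j,z_j\rangle-\|g_j\|^2\to\theta,\\
\langle g_i-g_j,z_i-z_j\rangle-\|g_i-g_j\|^2\to(\varphi_i-\varphi_j)(\zeta_i-\zeta_j)-(\varphi_i-\varphi_j)^2.
\end{gathered}\tag{3.9}
$$

The second limit is positive if $\zeta_i\ne\zeta_j$. If $\zeta_i=\zeta_j$, then $g_i=g_j$ and the second expression vanishes identically. Furthermore,

$$
\|z_N\|^2-\|z_0\|^2=\sum_j\big(t_j^2\|g_{j-1}\|^2-2t_j\langle g_{j-1},z_{j-1}\rangle\big)\to-\Sigma-2\theta\sum_jt_j>0.
$$

Fix $L$ so large that the left sides in (3.9) are nonnegative and $\|z_N\|>\|z_0\|$. The assignment $0\mapsto0$, $z_j\mapsto z_j-2g_j$ is then well defined and nonexpansive. Let $Q$ be a nonexpansive extension to $\mathbb R^2$, and put $A=(I-Q)/2$. This mapping satisfies (1.5) with $\eta=1$, and $A0=0$, $Az_j=g_j$.

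Identify $\mathbb R^2$ with $\mathbb C$ and put $\omega=z_0/z_N$, so that $|\omega|<1$. Choose $\xi\in(0,1)$ so close to $1$ that $\omega'=(\omega-1+\xi)/\xi$ has modulus less than $1$. Let $S_1z=\omega'z$, let $S_i=I$ for $i\ge2$, and let $\xi_i=\xi$ for all $i$. Then $W_nz=\omega z$ and $\Omega=\{0\}$. Take $f\equiv z_0$ and $x_1=z_0$. Induction gives

$$
x_{n+1}=\alpha_nz_0+(1-\alpha_n)\omega z_N=z_0\notin\Omega,
$$

whatever the sequence $\{\alpha_n\}$. This proves the claim.

(1) Suppose (3.7) fails, and let $k$ be the first index at which it does. Then $t_k>2$. Take $\varphi(\zeta)=\min\{1,\max\{0,\zeta\}\}$ and $\zeta_0=t_1+\dots+t_k$. We have $\varphi(\zeta_j)=1$ for $j<k$ and $\varphi(\zeta_j)=0$ for $j\ge k$. So (3.8) holds, and $\tau$ is not universal.

If (3.7) holds and no entry lies in $(0,2)$, then every entry is $0$ or $2$. Take $H=\mathbb R$, $A=I$, $S_i=I$, $f\equiv1$, and $x_1=1$, so that $\Omega=\{0\}$. If the number of entries equal to $2$ is even, then $x_n=1$ for all $n$. If it is odd, take $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $x_n=(-1)^{n+1}$. In neither case is $\tau$ universal.

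(2) Inequality (3.7) says that $\sum_{j\le k}(t_j-1)^2\le k$, so $t_k\le1+\sqrt k$. For $k\ge2$, equality holds for the string $(1,\dots,1,1+\sqrt k)$ of length $k$. For $k=1$, it holds for $(2,1)$. These strings are universal by Theorem 3.1 with (C2)(b).

(3) Sufficiency is Theorem 3.1 with (C2)(b). Conversely, let $\tau$ be universal. By (1), only admissibility remains to be shown. Up to and including the first long entry, $K_j$ is a positive multiple of the $j$th sum in (3.7), and so is nonnegative. Entries that are not long do not decrease $K_j$. This settles the case of at most one long entry.

If the long entries are exactly $t_{N-1}$ and $t_N$, we must still show that $K_N\ge0$. Take $\varphi(\zeta)=\min\{1,\zeta\}$ and $\zeta_0=1+t_1+\dots+t_{N-2}$. Then $\varphi(\zeta_j)=1$ for $j\le N-2$, and $\varphi(\zeta_{N-1})=1-t_{N-1}$. Therefore

$$
\Sigma=(t_{N-1}-1)^2(t_N-1)^2K_N,
$$

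and the claim forces $K_N\ge0$.

If $N\le3$, then $t_1\le2$ by (3.7), so one of these two cases applies. □

**Corollary 3.3.** *Let $\mathcal D\subset[0,\infty)^2$ be compact, and let $\mathcal R$ be the set (1.6). The following are equivalent:*

(i) *For all data as in Theorem 3.1, all parameters satisfying (C1) and (C3), and all sequences $\{(s_n,r_n)\}\subset\mathcal D$, the sequences $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ in (1.3) converge strongly to $q$.*

(ii) *$\mathcal D\subset\mathcal R$.*

*Proof.* Normalize $\eta=1$. The string $(s,r)$ is admissible exactly when $s\le2$ and $s(2-s)+r(2-r)\ge0$. An admissible pair has no entry in $(0,2)$ exactly when it belongs to $\{0,2\}^2$. So (i) implies (ii) by Theorem 3.2(3).

Conversely, the continuous function $\max\{s(2-s),r(2-r)\}$ is positive on $\mathcal R$. It is therefore bounded away from zero on $\mathcal D$, and (C2)(b) holds. □

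**Corollary 3.4.** *In the setting of Theorem 3.1, assume (C1) and (C3), and let $\tau_n=(1,\dots,1,1+\sqrt n,1)$, with $n-1$ initial ones. Then $x_n\to q$, although the step sizes are unbounded.*

*Proof.* Here $K_j=j$ for $j<n$, $K_n=0$, and $K_{n+1}=1$. Thus (C2)(a) holds. □

The same residual gives Groetsch's condition for Mann iterations [18] for the plain projection method with varying steps.

**Corollary 3.5.** *Let $t_n\in[0,2]$. The iteration $z_n=P_C(I-\eta t_nA)z_{n-1}$ converges weakly to a point of $\mathrm{VI}(C,A)$, for all $H$, $C$, $z_0\in C$, and all $\eta$-inverse strongly monotone $A$ with $\mathrm{VI}(C,A)\ne\emptyset$, if and only if $\sum_nt_n(2-t_n)=\infty$.*

*Proof.* Take $\eta=1$. By Lemma 2.4(2), the distance from $z_n$ to each solution is nonincreasing. If the series diverges, Lemma 2.5(1) gives $M(z_n)\to0$. Lemma 2.3 and Opial's lemma then give weak convergence.

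If the series converges, take $C=H=\mathbb C$, $Az=(1+\mathrm i)z/2$, and $z_0=1$. The only solution is $0$, but $|z_n|^2=\prod_{j\le n}\big(1-t_j(2-t_j)/2\big)$ has a positive limit. □

*Remark 3.6.* (i) Corollary 3.3 contains [6, Theorem 3.1] whenever $\eta>0$ and $(s_n,r_n)$ stays away from the four corners of the square (1.4). Some restriction of this kind is needed. The example $A=I$ in the proof of Theorem 3.2(1) is relaxed $(1,2)$-cocoercive and $1$-Lipschitz, and it shows that the statement in [6] fails at $(0,0)$ and at $(2\eta,2\eta)$.

(ii) Theorem 3.1 also drops the bounded variation conditions and the bound $\sup_i\xi_i<1$ of [6]. We claim no novelty for these two features; see [8]. Using the decrease $\Delta_n$ in place of asymptotic regularity follows an idea of Maingé [19].

(iii) In the narrower, strongly monotone class of [6], some long steps can also be justified by multiplying the Lipschitz constants of $I-sA$ and $I-rA$, and the range for that class is larger than $\mathcal R$. This argument gives no long step under (1.5) alone, where a short step need not be a strict contraction.

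(iv) In (C2)(a), boundedness of $\alpha_n/K(\tau_n)$ is not enough. In the example with $A=I$, take $\alpha_n=1/n$ and $\tau_n=(\alpha_n)$. Then $x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n\ge1/2$ for all $n$, whereas $q=0$.

(v) For strings not covered by Theorem 3.2(3), we have the sufficient condition (C2) and the necessary condition (3.7), but no exact description. We make no claim of acceleration. Indeed, (3.7) implies that the mean entry of a universal string is at most $2$.
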